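\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\D}[2]{\mathsf{D}(#1\Vert #2)}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PN}{\widehat{\mathbb{P}}_N}
\newcommand{\PNf}{\widehat{\mathbb{P}}^f_N}
\newcommand{\cP}{\mathcal{P}(\Xi)}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\interior}{int}

\title{\bf Generalization via Minimum Discriminating Information:\\
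A Counterexample, a Corrected Radius and Elementary Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sutter, Krause and Kuhn model a distribution shift as an I-projection onto a moment set. They bound the shifted risk by its worst case over a relative entropy ball of radius~$r$ around the projected empirical distribution. Their main result has three parts: the bound is continuous, it fails with probability at most $e^{-rN+o(N)}$, and no bound with this guarantee is smaller. We show that the second part is {\em false}, on a three-point space and for every~$r$, so that it cannot be proved as stated. It becomes true when the radius is multiplied by the largest importance weight of the empirical I-projection. This factor is observable and cannot be lowered in general. We prove the corrected guarantee and the other two parts by short arguments that use neither Sanov's theorem nor a minimax theorem.
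\end{abstract}

\section{Introduction}

A training sample often misrepresents the population on which a model will be used. If some moments of that population are known, one can reweight the sample to match them while changing it as little as possible in relative entropy. Sutter, Krause and Kuhn~\cite{SKK} combine this I-projection with distributionally robust optimization (DRO). They assert that a relative entropy ball of radius~$r$ around the reweighted sample gives a risk bound whose failure probability decays at exponential rate~$r$, and that this bound is the smallest one possible \cite[Theorems~4.1 and~4.2]{SKK}.

The aim of this paper is a simple proof of these results. For one assertion this aim cannot be met, because the assertion is false. Suppose that a group makes up half of the population but only one percent of the training data. The reweighted sample gives the group its correct share, but it no longer records how few observations stand behind that share. A radius that ignores this number cannot deliver a prescribed confidence level. Once the radius accounts for it, the theory has short proofs.

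\textbf{Contributions.}
\begin{itemize}
\item We give a {\em counterexample} to the out-of-sample guarantee in \cite[Theorem~4.1]{SKK}. In this example no fixed radius yields any prescribed positive rate.
\item We prove a {\em corrected guarantee} with the full rate~$r$, for every training distribution that has an I-projection. Only the radius of the DRO problem changes. The guarantee holds for all sample sizes and simultaneously for all parameters.
\item We give {\em elementary proofs} of the two remaining assertions, continuity and statistical efficiency. Their conclusions are unchanged, and the hypotheses are weaker than those used in~\cite{SKK}.
\end{itemize}
The proofs are collected in Appendix~\ref{sec:appendix}. We do not examine the algorithmic or experimental results of~\cite{SKK}.

\section{Related work}

Van Parys, Mohajerin Esfahani and Kuhn~\cite{VMK} introduced the optimality notion used here and established it for relative entropy DRO in the absence of a shift. Sutter, Van Parys and Kuhn~\cite{SVK} extended it to general costs and parametric data processes, and Bennouna and Van Parys~\cite{BV} to other speeds of decay. The function~$R^\circ_r$ below applies the principle of \cite{VMK,SVK} to the shifted risk, and we claim no novelty for its form.

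The only earlier arguments we know for the shifted problem are those of~\cite{SKK}. There, continuity is derived from Sion's minimax theorem, a dual formula and a continuity result of~\cite{VMK}, and a coercivity estimate. The statistical assertions rest on both halves of Sanov's theorem, and the step from a fixed parameter to an optimized one is referred to~\cite{VMK}. We use a coupling for continuity, a finite partition for the guarantee, and a finite cover with a change of measure for efficiency.

These devices are classical. Reduction to finite partitions underlies the proofs of Sanov's theorem in \cite{GOR,Csiszar06}. Our change of measure is the converse argument in Stein's lemma \cite[Section~11.8]{CT}. Consistency of empirical I-projections goes back to Haberman~\cite{Haberman}, and the linear reweighting in Lemma~\ref{lem:stability} is familiar from survey calibration~\cite{DS}. The last step in the proof of Proposition~\ref{prop:expansion} is the perturbation argument of Holley and Stroock~\cite{HS}. It is well known that large importance weights degrade generalization bounds~\cite{CMM}. We are not aware of an earlier source for the counterexample or for the corrected radius.

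\section{Problem statement and a motivating example}\label{sec:problem}

Let $\Theta\subset\RR^n$ and $\Xi\subset\RR^m$ be compact, let $L:\Theta\times\Xi\to\RR$ be continuous, and write $R(\theta,\QQ)=\EE_\QQ[L(\theta,\xi)]$. We give the set $\cP$ of distributions on~$\Xi$ the weak topology, so that it is compact and metrizable and $R$ is continuous. A bounded Borel map $\psi:\Xi\to\RR^d$ and a compact convex set $E\subset\RR^d$ define the moment set\footnote{In~\cite{SKK} the map $\psi$ is introduced as measurable. It is taken to be bounded when the existence of I-projections is discussed, and continuous in the proof of Theorem~4.1; see \cite[Corollary~7.1]{SKK}. We assume continuity only in Proposition~\ref{prop:continuity}.}
\[
\Pi=\{\QQ\in\cP:\ \EE_\QQ[\psi]\in E\},
\]
which we assume to be nonempty. We write $u\PP$ for the measure with density~$u$ with respect to~$\PP$. The relative entropy $\mathsf D$ is jointly convex and jointly lower semicontinuous, and it satisfies
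\begin{equation}\label{eq:gibbs}
\D{\QQ}{\PP}\ge \EE_\QQ[g]-\log\EE_\PP[e^g]\qquad\text{for all bounded Borel } g;
\end{equation}
see \cite[Lemma~1.4.3]{DE}.

\begin{definition}[Information projection]
Let $\cF$ be the set of all $\PP\in\cP$ with $\D{\QQ}{\PP}<\infty$ for some $\QQ\in\Pi$. The I-projection of $\PP\in\cF$ is $\PP^f=f(\PP)=\arg\min_{\QQ\in\Pi}\D{\QQ}{\PP}$.
\end{definition}

The set $\Pi$ is convex and closed in total variation. By \cite[Theorems~2.1 and~2.2]{Csiszar75}, the minimizer therefore exists, is unique and satisfies the Pythagorean inequality
\begin{equation}\label{eq:pythagoras}
\D{\QQ}{\PP}\ge\D{\QQ}{\PP^f}+\D{\PP^f}{\PP}\qquad\forall\QQ\in\Pi.
\end{equation}

We observe independent samples $\widehat\xi_1,\dots,\widehat\xi_N$ from~$\PP$, with empirical distribution~$\PN$ and I-projection~$\PNf$, and we seek a parameter with small risk under~$\PP^f$. Following~\cite{SKK}, a {\em predictor} is a continuous function $\widehat R:\Theta\times\Pi\to\RR$. Let $\widehat J_N$ and $\widehat\theta_N$ be the minimum and a measurable minimizer of $\widehat R(\cdot,\PNf)$. Given $r>0$, the predictor is {\em admissible} if
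\begin{equation}\label{eq:admissible}
\limsup_{N\to\infty}\frac1N\log\PP^N\big(R(\widehat\theta_N,\PP^f)>\widehat J_N\big)\le-r\qquad\forall\PP\in\cF.
\end{equation}
Samples for which $\PNf$ does not exist are not counted as failures in~\eqref{eq:admissible}. This is the most lenient convention, so the counterexample and the efficiency theorem below hold under any other convention too. The DRO predictor of~\cite{SKK} and its optimal value are
\begin{equation}\label{eq:DRO}
R^\star_r(\theta,\PP')=\sup\{R(\theta,\QQ):\ \QQ\in\Pi,\ \D{\PP'}{\QQ}\le r\},
\qquad J^\star_N=\min_{\theta\in\Theta}R^\star_r(\theta,\PNf).
\end{equation}
Theorems~4.1 and~4.2 of~\cite{SKK} assume that\footnote{The restriction $z\ne0$ is missing in~\cite{SKK}. It is clearly intended, as the hypothesis could otherwise never hold.}
\begin{equation}\label{eq:H}
0\in\interior E,\quad\text{and for each } z\ne0 \text{ there is } \xi\in\Xi \text{ with } z^\top\psi(\xi)>0.
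\end{equation}
The first theorem asserts (A) and (B) below, and the second asserts (C).
\begin{enumerate}[(A)]
\item $R^\star_r$ is continuous on $\Theta\times\Pi$.
\item $R^\star_r+\varepsilon$ is admissible for all $\varepsilon>0$.
\item Every admissible predictor satisfies $\lim_N J^\star_N\le\lim_N\widehat J_N$ almost surely.
\end{enumerate}

\begin{example}[A rare group]\label{ex:rare}
Let $\Theta$ be a singleton, which we drop from the notation, and let $\Xi=\{0,1,2\}$. Writing functions and distributions as vectors, set
\[
L=(1,0,1),\qquad\psi=(-3,1,1),\qquad E=[-1,1].
\]
Then \eqref{eq:H} holds, $R(q)=1-q_1$ and $\Pi=\{q:q_0\le\frac12\}$. By the chain rule for relative entropy, the I-projection raises the mass of the group $\{1,2\}$ to one half and preserves the proportions within it:
\begin{equation}\label{eq:example:f}
f(p)=\Big(\frac12,\ \frac{p_1}{2(p_1+p_2)},\ \frac{p_2}{2(p_1+p_2)}\Big)\qquad\text{if }\tfrac12\le p_0<1.
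\end{equation}
\end{example}

\begin{proposition}[Assertion (B) is false]\label{prop:counter}
In Example~\ref{ex:rare}, let $\PP_s=(1-s,s^2,s-s^2)$ for $0<s<\frac12$.
\begin{enumerate}[(i)]
\item If $\rho>0$, $\varepsilon\ge0$ and $s+2\varepsilon<e^{-2\rho}$, then
\[
\PP_s^N\big(R(\PP_s^f)>R^\star_\rho(\PNf)+\varepsilon\big)\ge s^2(1-s)^{N-1}\qquad\forall N\ge2.
\]
Hence, if $\varepsilon<\frac12e^{-2\rho}$, then $R^\star_\rho+\varepsilon$ is not admissible for any $r>0$.
\item Every admissible predictor satisfies $\widehat J_N\ge\max L$ whenever $\PN\in\cF\setminus\Pi$.
\end{enumerate}
\end{proposition}

For instance, take $\rho=r=1$, $\varepsilon=0.05$ and $s=0.01$. The failure probability is at least $10^{-4}\cdot0.99^{N-1}$, whereas (B) bounds it by $e^{-N+o(N)}$. The case $\varepsilon=0$ also refutes the finite sample bound \cite[Corollary~4.1]{SKK}.

The argument in~\cite{SKK} breaks where it infers $\D{f(\PP')}{f(\Sb)}\le\D{\PP'}{\Sb}$ from the data-processing inequality. That inequality concerns Markov kernels, while $f$ is nonlinear. Indeed, for $0<a\le\frac12$ and $0<t<1$, the distributions $\PP'=(1-a,a,0)$ and $\Sb=(1-a,at,a-at)$ satisfy
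\begin{equation}\label{eq:example:ratio}
\D{\PP'}{\Sb}=-a\log t\qquad\text{and}\qquad\D{f(\PP')}{f(\Sb)}=-\tfrac12\log t.
\end{equation}
Part~(ii) shows that no other continuous function of $\PNf$ offers a useful repair. One must retain some information that the projection discards.

\textbf{Main results.}
\begin{enumerate}
\item {\em Out-of-sample guarantee.} One number $\kappa(\PN)$ is enough. Assertion (B) holds when the radius is $\kappa(\PN)\,r$ (Theorem~\ref{thm:guarantee}).
\item {\em Continuity.} Assertion (A) holds for continuous~$\psi$, the case treated in~\cite{SKK} (Proposition~\ref{prop:continuity}).
\item {\em Statistical efficiency.} Assertion (C) holds, and the inequality is valid for each sample (Theorem~\ref{thm:efficiency}).
\end{enumerate}

\section{Statistical guarantees}\label{sec:guarantees}

We first quantify how much $f$ can expand the relative entropy. Let $\sigma_E(z)=\max_{x\in E}z^\top x$.

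\begin{definition}[Largest importance weight]\label{def:kappa}
For $\PP'\in\cP$ consider the convex function
\[
F(z)=\sigma_E(z)+\log\EE_{\PP'}[e^{-z^\top\psi}],\qquad z\in\RR^d.
\]
If $F$ has minimizers, let $z$ be the one of least norm, and set
\[
w(\xi)=\frac{e^{-z^\top\psi(\xi)}}{\EE_{\PP'}[e^{-z^\top\psi}]},\qquad\kappa(\PP')=\sup_{\xi\in\Xi}w(\xi).
\]
Otherwise set $\kappa(\PP')=\infty$.
\end{definition}

If $\PP'\in\Pi$, then $F\ge0=F(0)$ by Jensen's inequality, and so $\kappa(\PP')=1$.

\begin{proposition}[Expansion bound]\label{prop:expansion}
If $\kappa(\PP')<\infty$, then $f(\PP')=w\PP'$. Moreover, every $\Sb\in\cP$ with $\D{\PP'}{\Sb}<\infty$ belongs to~$\cF$ and satisfies
\[
\D{f(\PP')}{f(\Sb)}\le\kappa(\PP')\,\D{\PP'}{\Sb}.
\]
\end{proposition}

For $\PP'\in\cP$ we now define two risk bounds,
\begin{align*}
R^\circ_r(\theta,\PP')&=\sup\{R(\theta,f(\Sb)):\ \Sb\in\cF,\ \D{\PP'}{\Sb}\le r\},\\
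R^\dagger_r(\theta,\PP')&=R^\star_{\kappa(\PP')r}(\theta,f(\PP')),
\end{align*}
where $R^\dagger_r(\theta,\PP')$ means $\sup_{\QQ\in\Pi}R(\theta,\QQ)$ if $\kappa(\PP')=\infty$. The first bound forms the ball before projecting. Its feasible set is nonempty, as it contains $e^{-r}\PP'+(1-e^{-r})\QQ$ for each $\QQ\in\Pi$. The second bound is the DRO predictor with a corrected radius. Proposition~\ref{prop:expansion} gives $R^\circ_r\le R^\dagger_r$. On $\Theta\times\Pi$ we have $R^\star_r\le R^\circ_r\le R^\dagger_r=R^\star_r$, so both bounds extend~$R^\star_r$.

\begin{theorem}[Out-of-sample guarantee]\label{thm:guarantee}
For every $\PP\in\cF$ and $\varepsilon>0$ there is $M\in\mathbb N$ such that, for all $N\in\mathbb N$ and $r>0$,
\begin{equation}\label{eq:guarantee}
R(\theta,\PP^f)\le R^\circ_r(\theta,\PN)+\varepsilon\le R^\dagger_r(\theta,\PN)+\varepsilon\qquad\forall\theta\in\Theta
\end{equation}
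outside an event of probability at most $(N+1)^Me^{-rN}$. If $\Xi$ is finite, this holds with $\varepsilon=0$ and $M=|\Xi|$.
\end{theorem}

As \eqref{eq:guarantee} is uniform in~$\theta$, the minimum and any minimizer of $R^\dagger_r(\cdot,\PN)+\varepsilon$ satisfy~\eqref{eq:admissible}, and the same is true for $R^\circ_r(\cdot,\PN)+\varepsilon$. Hypothesis~\eqref{eq:H} is not needed.

\begin{remark}[The uncorrected radius]
Let $K\ge1$, and apply Theorem~\ref{thm:guarantee} with $r/K$ in place of~$r$. The event that the original bound $J^\star_N+\varepsilon$ fails while $\kappa(\PN)\le K$ then has probability at most $(N+1)^Me^{-rN/K}$. If $\Pi=\cP$, then $\kappa\equiv1$, and we recover the asymptotic guarantee of~\cite{VMK} for the unshifted problem.
\end{remark}

For (A) and (C) we need only the following consequence of~\eqref{eq:H}.

\begin{assumption}[Interior point]\label{ass:interior}
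There is $\QQ_0\in\cP$ with $\EE_{\QQ_0}[\psi]\in\interior E$.
\end{assumption}

Under \eqref{eq:H} no hyperplane separates $0$ from $\psi(\Xi)$. Thus $0$ is a convex combination of points of $\psi(\Xi)$, which provides~$\QQ_0$.

\begin{proposition}[Continuity]\label{prop:continuity}
If Assumption~\ref{ass:interior} holds, $\psi$ is continuous and $r>0$, then $R^\star_r$ is continuous on $\Theta\times\Pi$.
\end{proposition}

The continuity of $\psi$ cannot be dropped. Take $\Xi=[0,1]\cup\{2\}$, $E=[-1,1]$, $L=\mathbf 1_{\{2\}}$ and $r=\log2$, with $\psi(0)=1$, $\psi(2)=3$ and $\psi=-1$ elsewhere. Then \eqref{eq:H} holds, and the ball around $\delta_x$ is $\{\QQ:\QQ(\{x\})\ge\frac12\}$. Hence $R^\star_r(\delta_x)$ equals $\frac12$ for $0<x\le1$ but $\frac14$ for $x=0$.

\begin{theorem}[Statistical efficiency]\label{thm:efficiency}
Let $r>0$.
\begin{enumerate}[(i)]
\item If Assumption~\ref{ass:interior} holds, then every admissible predictor satisfies
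\[
\min_{\theta\in\Theta}R^\star_r(\theta,\PP')\le\min_{\theta\in\Theta}\widehat R(\theta,\PP')\qquad\forall\PP'\in\Pi.
\]
For every $\PP\in\cF$, the values $J^\star_N$ and $\widehat J_N$ are $\PP^\infty$-almost surely defined for all large~$N$ and convergent, with $\lim_NJ^\star_N\le\lim_N\widehat J_N$. For $\PP\notin\cF$ they are almost surely undefined.
\item If $\widehat R:\Theta\times\cP\to\RR$ is continuous, and if the minimum and a measurable minimizer of $\widehat R(\cdot,\PN)$ satisfy~\eqref{eq:admissible}, then
\[
\min_{\theta\in\Theta}R^\circ_r(\theta,\PP')\le\min_{\theta\in\Theta}\widehat R(\theta,\PP')\qquad\forall\PP'\in\cP.
\]
\end{enumerate}
\end{theorem}

Part~(i) proves (C) in every case in which (C) has a meaning. By Proposition~\ref{prop:counter}, however, admissible predictors need not come close to this lower bound. In contrast, $R^\circ_r$ has both properties that \cite{SKK} ascribes to~$R^\star_r$: it meets the guarantee up to~$\varepsilon$, and by part~(ii) no continuous competitor improves on it. We do not claim that $R^\circ_r$ or $R^\dagger_r$ is continuous on all of $\Theta\times\cP$.

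\begin{example}[The corrected radius is sharp]
In Example~\ref{ex:rare}, let $\PP'=(1-a,a,0)$ with rational $a\in(0,\frac12]$. Here $w(0)=1/(2-2a)$ and $w(1)=w(2)=1/(2a)$, so $\kappa=\kappa(\PP')=1/(2a)$. Thus \eqref{eq:example:ratio} is a case of equality in Proposition~\ref{prop:expansion}. Suppose that some radius $\rho<\kappa r$ is used when $\PN=\PP'$. Choose $r'\in(\rho/\kappa,r)$, and draw the data from the distribution $\Sb$ in~\eqref{eq:example:ratio} with $t=e^{-r'/a}$. The true risk $1-\frac12e^{-2\kappa r'}$ exceeds the prediction $1-\frac12e^{-2\rho}$ computed in~\eqref{eq:example:value}. Whenever $aN$ is an integer, it is a mode of the binomial distribution with parameters $N$ and~$a$, and therefore
\[
\Sb^N(\PN=\PP')=\binom{N}{aN}a^{aN}(1-a)^{N-aN}\,t^{aN}\ge\frac{e^{-r'N}}{N+1}.
\]
So the rate $r$ is missed for all small $\varepsilon$.
\end{example}

\section{Efficient computation}\label{sec:computation}

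For $\PP'=\PN$, minimizing $F$ is the $d$-dimensional dual problem that \cite[Section~5]{SKK} already uses to compute~$\PNf$. Given~$z$, one obtains $\kappa(\PN)$ by minimizing $z^\top\psi$ over~$\Xi$. The result does not depend on~$\theta$, so the corrected problem is again of the form~\eqref{eq:DRO}. Any upper bound on $\kappa(\PN)$ also preserves~\eqref{eq:guarantee}, and a Slater point as in \cite[Assumption~5.1]{SKK} supplies one. Let $\Delta$ be the Euclidean diameter of~$\psi(\Xi)$.

\begin{proposition}[Size of the correction]\label{prop:size}
Let $\PP,\QQ_1\in\cP$ satisfy $C=\D{\QQ_1}{\PP}<\infty$, and suppose that $E$ contains the ball of radius $\delta>0$ around $\EE_{\QQ_1}[\psi]$. Then $\kappa(\PP)\le e^{C\Delta/\delta}$, and $\limsup_N\kappa(\PN)\le e^{C\Delta/\delta}$ holds $\PP^\infty$-almost surely.
\end{proposition}

By Pinsker's inequality, $R^\dagger_r(\theta,\PN)$ exceeds $R(\theta,\PNf)$ by at most $(\max L-\min L)\,(\kappa(\PN)r/2)^{1/2}$. In the setting of Proposition~\ref{prop:size}, the safety margin thus remains $O(\sqrt r)$ as $N\to\infty$.

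\section{Appendix}\label{sec:appendix}

Apart from the facts on relative entropy quoted in Section~\ref{sec:problem}, the proofs use only textbook probability and convex analysis. No result of \cite{SKK} or~\cite{VMK} is used.

\subsection{Proofs of Section~\ref{sec:problem}}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
By \eqref{eq:example:f} we have $R(\PP_s^f)=1-s/2$. Let $\bar q=(\frac12,\frac12,0)$. The constraint $\D{\bar q}{q}\le\rho$ reads $4q_0q_1\ge e^{-2\rho}$. As $q_0\le\frac12$ on~$\Pi$, the smallest feasible $q_1$ is $\frac12e^{-2\rho}$, and so
\begin{equation}\label{eq:example:value}
R^\star_\rho(\bar q)=1-\tfrac12e^{-2\rho}.
\end{equation}
The sample $(1,0,\dots,0)$ has probability $s^2(1-s)^{N-1}$ and gives $\PNf=\bar q$. It is a failure if $s+2\varepsilon<e^{-2\rho}$. The left side of~\eqref{eq:admissible} is then at least $\log(1-s)$, which exceeds $-r$ for small~$s$. This proves~(i).

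For (ii), fix $i,j\ge1$. A sample of $i$ ones and $j$ twos followed by zeros has probability proportional to $(1-s)^N$. For $N\ge2(i+j)$ it gives $\PNf=q^{ij}=\frac12(1,\frac{i}{i+j},\frac{j}{i+j})$. Admissibility therefore forces $\widehat R(q^{ij})\ge1-s/2$ for all small~$s$, that is, $\widehat R(q^{ij})\ge1$. By continuity, $\widehat R\ge1$ on $\{q:q_0=\frac12\}$, and this set contains $f(\cF\setminus\Pi)$.
\end{proof}

\subsection{Proofs and auxiliary results for Section~\ref{sec:guarantees}}

\begin{proof}[Proof of Proposition~\ref{prop:expansion}]
Let $\QQ'=w\PP'$. The optimality condition $0\in\partial F(z)$ says that $\EE_{\QQ'}[\psi]$ lies in $\partial\sigma_E(z)=\arg\max_{x\in E}z^\top x$. Thus $\QQ'\in\Pi$, and
\begin{equation}\label{eq:foc}
\EE_\QQ[\log w]\ge\EE_{\QQ'}[\log w]=\D{\QQ'}{\PP'}\qquad\forall\QQ\in\Pi.
\end{equation}
By \eqref{eq:gibbs} the left side is at most $\D{\QQ}{\PP'}$, so $\QQ'=f(\PP')$. Next, write $\PP'=u\Sb$. Then
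\[
\D{\QQ'}{\Sb}=\EE_{\QQ'}[\log w]+\EE_\Sb[wu\log u]<\infty,
\]
so $\Sb\in\cF$. By \eqref{eq:gibbs}, \eqref{eq:foc} and $\log x\le x-1$,
\[
\D{f(\Sb)}{\Sb}\ge\EE_{f(\Sb)}[\log w]-\log\EE_\Sb[w]\ge\EE_{\QQ'}[\log w]+1-\EE_\Sb[w].
\]
Subtracting these two displays and using \eqref{eq:pythagoras} and $\EE_\Sb[wu]=1$, we find
\[
\D{\QQ'}{f(\Sb)}\le\EE_\Sb[w\,(u\log u-u+1)]\le\kappa(\PP')\,\D{\PP'}{\Sb}.
\]
The last step holds because $u\log u-u+1\ge0$.
\end{proof}

The next lemma says that finitely many expectations determine the I-projection to any desired accuracy.

\begin{lemma}[Stability of the I-projection]\label{lem:stability}
Let $\PP\in\cF$, and let $U$ be a neighborhood of~$\PP^f$. There is a bounded Borel map $g:\Xi\to\RR^k$, for some~$k$, such that every $\Sb\in\cP$ with $\|\EE_\Sb[g]-\EE_\PP[g]\|_\infty\le1$ satisfies $\Sb\in\cF$ and $f(\Sb)\in U$.
\end{lemma}

\begin{proof}
We may assume that $\psi$ is continuous, so that $\Pi$ is compact. Otherwise, identify $\Xi$ with the graph of~$\psi$ and work on its closure in~$\RR^{m+d}$, where $\psi$ is a coordinate map. I-projections stay on the graph by absolute continuity, and weak convergence on the closure implies weak convergence on~$\Xi$.

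Write $\PP^f=v\PP$, $h=\psi-\EE_{\PP^f}[\psi]$ and $\Sigma=\EE_{\PP^f}[hh^\top]$. Under $\PP^f$, the vector $h$ lies almost surely in the range $W$ of~$\Sigma$, so we may take $v=0$ wherever $h\notin W$. Let $v_i=\min\{v,i\}$, let $\phi_1,\phi_2,\dots$ be dense in $C(\Xi)$, and set
\[
g_i=i\cdot\big(\phi_1,\dots,\phi_i,\ v_i,\ v_ih,\ v_ihh^\top,\ v_i\log v_i\big).
\]
Suppose that no $g_i$ has the required property, and let $\Sb_i$ be a violating distribution for~$g_i$. Then $\Sb_i\to\PP$. By dominated convergence, the distributions $\QQ_i\propto v_i\Sb_i$ are defined for large~$i$ and satisfy
\[
\EE_{\QQ_i}[h]\to0,\qquad\Sigma_i=\EE_{\QQ_i}[hh^\top]\to\Sigma,\qquad\D{\QQ_i}{\Sb_i}\to\D{\PP^f}{\PP}.
\]
We have $h\in W$ almost surely under~$\QQ_i$, and $\Sigma$ is invertible on~$W$. For large $i$ there are thus $\lambda_i\in W$ with $\Sigma_i\lambda_i=-\EE_{\QQ_i}[h]$, and $\lambda_i\to0$. The factor $1+\lambda_i^\top h$ tends to~$1$ uniformly. Hence $\QQ_i'\propto(1+\lambda_i^\top h)\QQ_i$ is a distribution for large~$i$, and $\D{\QQ'_i}{\Sb_i}\to\D{\PP^f}{\PP}$. By construction $\EE_{\QQ'_i}[h]=0$, so $\QQ_i'\in\Pi$.

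It follows that $\Sb_i\in\cF$ for large~$i$ and that $\limsup_i\D{f(\Sb_i)}{\Sb_i}\le\D{\PP^f}{\PP}$. By lower semicontinuity, each cluster point $\QQ\in\Pi$ of $f(\Sb_i)$ satisfies $\D{\QQ}{\PP}\le\D{\PP^f}{\PP}$ and therefore equals~$\PP^f$. So $f(\Sb_i)\in U$ for large~$i$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:guarantee}]
Take $g$ from Lemma~\ref{lem:stability} for $U=\{\QQ:\max_\theta|R(\theta,\QQ)-R(\theta,\PP^f)|<\varepsilon\}$. Partition $\Xi$ into Borel cells $C_1,\dots,C_M$ on each of which every component of $g$ varies by at most~$1$. Let $p_j=\PP(C_j)$ and $\widehat p_j=\PN(C_j)$. Now rescale the sample so that each cell has its true mass:
\[
\Sb_N=\sum_{j:\,\widehat p_j>0}p_j\,\PN(\,\cdot\mid C_j)+\sum_{j:\,\widehat p_j=0}\PP(\,\cdot\cap C_j).
\]
Since $\Sb_N(C_j)=\PP(C_j)$ for all~$j$, the lemma gives $\Sb_N\in\cF$ and $f(\Sb_N)\in U$. Moreover, $\D{\PN}{\Sb_N}=\D{\widehat p}{p}$. If this number is at most~$r$, then $\Sb_N$ is feasible in the definition of $R^\circ_r(\theta,\PN)$, which yields the first inequality in~\eqref{eq:guarantee} for all~$\theta$. The second follows from Proposition~\ref{prop:expansion}.

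Finally, $\widehat p$ takes at most $(N+1)^M$ values. Each value $q$ has probability
\[
\binom{N}{Nq_1,\dots,Nq_M}\prod_jp_j^{Nq_j}\le\prod_{j:\,q_j>0}(p_j/q_j)^{Nq_j}=e^{-N\D{q}{p}},
\]
because its multinomial probability under $q$ itself is at most~$1$. Hence $\D{\widehat p}{p}>r$ has probability at most $(N+1)^Me^{-rN}$. If $\Xi$ is finite, use singletons as cells. Then $\Sb_N=\PP$, and neither the lemma nor $\varepsilon$ is needed.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:continuity}]
As $|R^\star_r(\theta,\PP')-R^\star_r(\theta',\PP')|\le\max_\xi|L(\theta,\xi)-L(\theta',\xi)|$, we may fix~$\theta$. Let $\PP_i\to\PP'$ in~$\Pi$. Since $\Pi$ is compact and $\mathsf D$ is lower semicontinuous, any sequence of distributions feasible for $\PP_i$ in~\eqref{eq:DRO} has cluster points, and all of them are feasible for~$\PP'$. Thus $\limsup_iR^\star_r(\theta,\PP_i)\le R^\star_r(\theta,\PP')$.

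Conversely, let $\QQ$ be feasible for~$\PP'$. We show that $\liminf_iR^\star_r(\theta,\PP_i)\ge R(\theta,\QQ)$. The distribution $e^{-r}\PP'+(1-e^{-r})\QQ_0$ is feasible too, and its $\psi$-mean lies in $\interior E$. By mixing in an arbitrarily small amount of it, we may assume that $\EE_\QQ[\psi]\in\interior E$.

Write $\QQ=u\PP'+\nu$ with $\nu\perp\PP'$, so that $\D{\PP'}{\QQ}=-\EE_{\PP'}[\log u]$. By Skorokhod's representation theorem there are random vectors $X_i\sim\PP_i$ and $X\sim\PP'$ with $X_i\to X$ almost surely. Define
\[
\QQ_i=u_i\PP_i+\nu,\qquad\text{where } u_i(X_i)=\EE[u(X)\mid X_i].
\]
For continuous $\phi$, dominated convergence gives $\EE_{\QQ_i}[\phi]=\EE[u(X)\phi(X_i)]+\int\phi\,\mathrm d\nu\to\EE_\QQ[\phi]$. So the $\QQ_i$ are distributions converging to~$\QQ$, and they lie in $\Pi$ for large~$i$. By Jensen's inequality,
\[
\D{\PP_i}{\QQ_i}\le-\EE[\log u_i(X_i)]\le-\EE[\log u(X)]\le r.
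\]
Hence $R^\star_r(\theta,\PP_i)\ge R(\theta,\QQ_i)$ for large~$i$, and the right side tends to $R(\theta,\QQ)$.
\end{proof}

\begin{lemma}[Change of measure]\label{lem:change}
Let $(\widehat\theta_N,\widehat J_N)$ satisfy~\eqref{eq:admissible}. Suppose that, for samples from~$\PP'$, the value $\widehat J_N$ is almost surely defined for large~$N$ and converges to a constant~$J$. If $\Sb_1,\dots,\Sb_k\in\cF$ satisfy $\D{\PP'}{\Sb_j}<r$, then
\[
J\ge\min_{\theta\in\Theta}\max_{j\le k}R(\theta,f(\Sb_j)).
\]
\end{lemma}

\begin{proof}
Choose $\rho$ with $\max_j\D{\PP'}{\Sb_j}<\rho<r$, and let $A_{j,N}=\{R(\widehat\theta_N,f(\Sb_j))>\widehat J_N\}$. Splitting this event according to the size of the likelihood ratio gives
\[
(\PP')^N(A_{j,N})\le e^{\rho N}\,\Sb_j^N(A_{j,N})+(\PP')^N\Big(\frac1N\sum_{i=1}^N\log\frac{\mathrm d\PP'}{\mathrm d\Sb_j}(\widehat\xi_i)>\rho\Big).
\]
The first term tends to $0$ by~\eqref{eq:admissible}, and the second by the law of large numbers. So, with probability tending to one under~$\PP'$, we have $\widehat J_N\ge\max_jR(\widehat\theta_N,f(\Sb_j))$, and the claim follows.
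\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:efficiency}]
In both parts, $\widehat J(\cdot)=\min_\theta\widehat R(\theta,\cdot)$ is continuous because $\Theta$ is compact.

(i) Fix $\PP'\in\Pi$ and $c<\min_\theta R^\star_r(\theta,\PP')$. The open sets $\{\theta:R(\theta,\QQ)>c\}$, with $\QQ$ feasible in~\eqref{eq:DRO}, cover~$\Theta$. Let $\QQ_1,\dots,\QQ_k$ give a finite subcover. For $0<t<1$ set
\[
\PP^t=(1-t)\PP'+t\QQ_0\in\Pi,\qquad\QQ_j^t=(1-t)\QQ_j+t\QQ_0\in\Pi.
\]
Joint convexity gives $\D{\PP^t}{\QQ_j^t}\le(1-t)r<r$. Moreover, $\EE_{\PP^t}[\psi]\in\interior E$. For samples from $\PP^t$ we thus have, almost surely, $\PNf=\PN$ for large~$N$ and $\widehat J_N\to\widehat J(\PP^t)$. Lemma~\ref{lem:change} yields $\widehat J(\PP^t)\ge\min_\theta\max_jR(\theta,\QQ_j^t)$. Letting $t\to0$ gives $\widehat J(\PP')\ge c$, which proves the displayed inequality. In particular, $J^\star_N\le\widehat J_N$ whenever these values are defined.

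It remains to discuss the existence of the limits. If $\PP\in\cF$, then Lemma~\ref{lem:stability} and the strong law of large numbers show that, almost surely, $\PNf$ exists for large~$N$ and tends to~$\PP^f$. So $\widehat J_N$ converges. If $\psi$ is continuous, then $J^\star_N$ converges by Proposition~\ref{prop:continuity}.

For discontinuous $\psi$, apply the same argument on the closure of its graph, as in Lemma~\ref{lem:stability}. This enlargement does not change~$J^\star_N$. Indeed, as in the proof of Proposition~\ref{prop:continuity}, the supremum in~\eqref{eq:DRO} may be restricted to distributions with $\psi$-mean in $\interior E$. The mass that such a distribution places off the graph can be moved onto the graph by an arbitrarily short distance. This preserves the moment constraint, changes the risk arbitrarily little and does not increase $\D{\PNf}{\cdot}$.

Finally, suppose that $\PN\in\cF$ with probability $\alpha>0$ for some~$N$. Since $\PNf\le N\PN$, the distribution $\EE[\PNf\mid\PN\in\cF]\in\Pi$ is bounded by $(N/\alpha)\PP$. Hence $\PP\in\cF$.

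(ii) Fix $\PP'\in\cP$ and $c<\min_\theta R^\circ_r(\theta,\PP')$. The same covering argument gives $\Sb_1,\dots,\Sb_k\in\cF$ with $\D{\PP'}{\Sb_j}\le r$ and $\min_\theta\max_jR(\theta,f(\Sb_j))>c$. Replace each $\Sb_j$ by $(1-t)\Sb_j+t\PP'$. This makes the relative entropies smaller than~$r$. By Lemma~\ref{lem:stability}, it preserves the other two properties if $t>0$ is small. For samples from $\PP'$ we have $\widehat J_N\to\widehat J(\PP')$ almost surely, so Lemma~\ref{lem:change} gives $\widehat J(\PP')\ge c$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:computation}}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
By \eqref{eq:gibbs}, the function $F$ associated with $\PP$ satisfies
\[
F(z)\ge\sigma_E(z)-z^\top\EE_{\QQ_1}[\psi]-C\ge\delta\|z\|_2-C.
\]
As $F(0)=0$, minimizers exist and have norm at most $C/\delta$. Thus $\log w$ varies by at most $C\Delta/\delta$ on~$\Xi$. Since $\inf w\le1$, the first bound follows. For the second, write $\QQ_1=u\PP$, and apply the first bound to $\PN$ and the distribution proportional to~$u\PN$. By the strong law of large numbers for $u$, $u\psi$ and $u\log u$, the corresponding constants can be chosen to converge almost surely to $C$ and~$\delta$.
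\end{proof}

\begin{thebibliography}{99}

\bibitem{SKK}
T.~Sutter, A.~Krause and D.~Kuhn.
Robust generalization despite distribution shift via minimum discriminating information.
{\em Advances in Neural Information Processing Systems} 34, 2021. Statements are numbered as in arXiv:2106.04443.

\bibitem{VMK}
B.~P.~G. Van Parys, P.~Mohajerin Esfahani and D.~Kuhn.
From data to decisions: Distributionally robust optimization is optimal.
{\em Management Science} 67, 2021. arXiv:1704.04118.

\bibitem{SVK}
T.~Sutter, B.~P.~G. Van Parys and D.~Kuhn.
A general framework for optimal data-driven optimization.
arXiv:2010.06606.

\bibitem{BV}
A.~Bennouna and B.~P.~G. Van Parys.
Learning and decision-making with data: Optimal formulations and phase transitions.
arXiv:2109.06911.

\bibitem{GOR}
P.~Groeneboom, J.~Oosterhoff and F.~H. Ruymgaart.
Large deviation theorems for empirical probability measures.
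{\em Annals of Probability} 7, 1979.

\bibitem{Csiszar06}
I.~Csisz\'ar.
A simple proof of Sanov's theorem.
{\em Bulletin of the Brazilian Mathematical Society} 37, 2006.

\bibitem{CT}
T.~M. Cover and J.~A. Thomas.
{\em Elements of Information Theory}. Second edition, Wiley, 2006.

\bibitem{Haberman}
S.~J. Haberman.
Adjustment by minimum discriminant information.
{\em Annals of Statistics} 12, 1984.

\bibitem{DS}
J.-C. Deville and C.-E. S\"arndal.
Calibration estimators in survey sampling.
{\em Journal of the American Statistical Association} 87, 1992.

\bibitem{HS}
R.~Holley and D.~Stroock.
Logarithmic Sobolev inequalities and stochastic Ising models.
{\em Journal of Statistical Physics} 46, 1987.

\bibitem{CMM}
C.~Cortes, Y.~Mansour and M.~Mohri.
Learning bounds for importance weighting.
{\em Advances in Neural Information Processing Systems} 23, 2010.

\bibitem{DE}
P.~Dupuis and R.~S. Ellis.
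{\em A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, 1997.

\bibitem{Csiszar75}
I.~Csisz\'ar.
$I$-divergence geometry of probability distributions and minimization problems.
{\em Annals of Probability} 3, 1975.

\end{thebibliography}
\end{document}
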